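# What Successor Counts Are Worth in PAC Statistical Model Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical model checking of unbounded reachability with probably approximately correct (PAC) guarantees has two established settings. A *black-box* algorithm knows a lower bound $p_{\min}$ on the positive transition probabilities. A *grey-box* algorithm also sees the number of successors of each state-action pair it encounters. We determine how much these counts can save when simulations restart only in the initial state.

For every fixed $p_{\min}<1/2$ and a suitable fixed precision, we construct families of Markov decision processes with $m$ state-action pairs and one common graph. A sound grey-box algorithm solves every member in $\mathrm{polylog}(m)$ steps, while every sound black-box algorithm needs more than $m$ steps on some member. Conversely, for fixed $p_{\min}$ and confidence, every grey-box algorithm for stochastic games has a black-box simulation that is slower by a factor $O(m\log m)$. The worst-case gap is therefore $m$, up to polylogarithmic factors.

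## 1 Introduction

**Statistical model checking (SMC)** estimates the probability of a property from simulations. Much of its appeal is that its cost need not grow with the number of states. For unbounded reachability, however, a PAC guarantee requires some prior knowledge of the system. Ashok, Křetínský and Weininger [AKW19] gave an algorithm for Markov decision processes (MDP) and stochastic games (SG) that works with either of two kinds of knowledge:

1. a lower bound $p_{\min}$ on the positive transition probabilities (*black box*);
2. in addition, the number of successors of each state-action pair (*grey box*).

In their experiments the difference is large. The grey-box version reaches precision $0.01$ on 15 of 16 benchmarks, and the black-box version reaches $0.1$ on only 6.

In theory, the counts look almost redundant, since $O(p_{\min}^{-1}\log\frac1{p_{\min}\delta})$ samples of a pair reveal all its successors with probability $1-\delta$. One may thus hope that, for fixed $p_{\min}$, a better black-box algorithm closes the gap up to a logarithmic factor. But this argument has to return to the same pair many times, and the simulations of [AKW19] start in the initial state.

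**Our contribution** is to show that no black-box algorithm closes the gap in this model, and to determine its size. Let $m$ be the number of state-action pairs.

1. **The gap is linear.** For fixed $p_{\min}<1/2$ and a suitable fixed precision, we give families of MDPs on which grey box needs $\mathrm{polylog}(m)$ steps and black box needs more than $m$ (Theorem 2).
   - All members of a family have the same graph, so the counts do not help to tell them apart.
   - Runs have polylogarithmic expected length and contain a single binary choice.
   - An $\Omega(m)$ bound also holds for slowly mixing Markov chains of value 1 (Theorem 3).
2. **This is optimal up to polylogarithmic factors.** A grey-box algorithm for SG that uses $T$ steps has a black-box simulation that uses $O\big(T\frac{m}{p_{\min}}\log\frac{m}{p_{\min}\delta}\big)$ steps, where $\delta$ is the error tolerance (Theorem 4).
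3. **On a single game the gap is a square root.** Suppose the black-box algorithm may be tailored to one game, probabilities included, but must be sound on all games. For fixed $p_{\min}\le1/2$, polylogarithmic grey-box cost and polylogarithmically many actions per state, the worst gap is $\sqrt m$ up to polylogarithmic factors (Theorems 1 and 5).

In [AKW19], a count shows that *no further* successor exists. Our separations use the opposite inequality: a count also shows that a successor which has *not been seen* does exist.

### Related work

Daca et al. [DHKP16] showed that $p_{\min}$ suffices for Markov chains. Without additional knowledge, PAC learning of unbounded objectives is impossible [ABBJ22, YLC22], and so is certifying almost-sure reachability with a sample bound that ignores the transition probabilities [ABM26]. These results use arbitrarily small probabilities, whereas ours are bounded below by a constant.

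The two settings of [AKW19] were carried over to mean payoff in [AGKM22]. The closest work is [MWW24, Remark 2], which reduces black box to grey box by sampling each pair until its support is known. Kueffner et al. [KMWW26] compare the variants of the grey box and recall this reduction. We know of no earlier lower bound on the cost of such a reduction. Restarting in visited states is known to be powerful in reinforcement learning with function approximation [MFR24].

Our lower bounds use two priors with matching moments [LNS99]. This method is standard for estimating the support size of a distribution [RRSS09, VV11, WY19], and Lemma 2 is an explicit variant of the priors in [WY19]. The new ingredients are an MDP whose value the counts certify from single visits, and a gadget that makes a constant $p_{\min}$ behave like $1/\log^2 m$.

Theorem 4 combines the reduction above with the "known states" idea of [KS02, BT02]. Theorem 5 uses identity testing [Pan08, VV17]. The slow chains in Section 3.4 and Remark 2 are of the familiar kind used in [HM18].

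## 2 Preliminaries

### 2.1 Stochastic games

An SG has finitely many states, each owned by Maximizer or Minimizer, an initial state $s_0$, and a set of goal states. Each state has a non-empty finite set of actions. Each state-action pair $e$ has a distribution $\mathbb T(e)$ on states, and the size of its support is the *count* of $e$. The *graph* of the game consists of all these data, with each distribution replaced by its support.

The *value* $V$ is the probability of reaching a goal from $s_0$ under optimal play of both players. An MDP has no Minimizer states, and a Markov chain has one action per state.

We write $p=p_{\min}$ and $q=1-p$. Throughout, "game" means a game whose positive transition probabilities are at least $p$.

### 2.2 Algorithms and their cost

**Definition 1 (Black box and grey box).** An algorithm knows $p$ and interacts with a simulator that starts in $s_0$. In the *black box*, the simulator displays the name, owner and actions of the current state, and whether it is a goal. In the *grey box*, it also displays the counts of the pairs of this state. A *step* either plays an action, for either player, or resets the simulator to $s_0$. The algorithm may stop at any time and output an interval.

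This is [AKW19, Definition 2], with sampling from the initial state as specified in the footnote there. We take counts, like all other data of a state, to be revealed when the state is visited. Computation is free.

**Definition 2 (Soundness and cost).** An algorithm is *$\delta$-sound* if, on every game, the probability that it outputs an interval not containing $V$ is at most $\delta$. It *$\varepsilon$-solves* a game in $T$ steps if, with probability at least $9/10$, it stops within $T$ steps with an interval of width at most $\varepsilon$.

We always assume $\delta\le1/10$ and $\varepsilon<1$. An anytime algorithm fits this definition if we stop it once its interval has width at most $\varepsilon$. An algorithm may have any conjecture about its input built in, but it must remain sound when the conjecture is false.

## 3 Separating the two settings

### 3.1 Certifying unseen transitions

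A *cell MDP* with parameters $r,h,d$ consists of the following parts, traversed in this order from $s_0$.

1. A chain of $r$ *delay* states. Each moves on with probability $1/2$ and otherwise goes to $s_0$.
2. A complete binary tree of fair coins of depth $h$. Its leaves are the first states of $K=2^h$ *cells*.
3. In cell $j$, a chain of $d$ *filter* states. The $i$-th moves on with probability $y_{j,i}\in[p,q]$ and otherwise goes to $s_0$.
4. At the end of cell $j$, a Maximizer state $c_j$ with actions $\mathsf a$ and $\mathsf b$. They lead to the goal $\top$ with probability $x_j$ and $p$, respectively, and otherwise to the sink $\bot$.

The states $\top$ and $\bot$ are absorbing. We call the MDP *complete* if all $x_j$ lie in $[p,q]$. Complete cell MDPs with the same parameters have the same graph.

In a complete cell MDP, $\mathsf a$ is optimal everywhere, so plain simulation estimates the value. The difficulty is to *certify* this, because Maximizer would prefer $\mathsf b$ in any cell with $x_j=0$.

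The counts resolve the difficulty. If $(c_j,\mathsf a)$ has two successors, then either they are $\top$ and $\bot$, and so $x_j\ge p$, or one of them is unexpected. A single visit reveals an unexpected successor with probability at least $p$. Algorithm 1 therefore never needs to see a cell twice.

**Algorithm 1** (Grey-box estimation without revisits)

```
PROBE:
  reset; while the state is not a goal and has one action, play it
  FAIL unless the state is a non-goal Maximizer state
       whose actions are a and b, both of count 2
  play a or b, chosen by a fair coin
  WIN  if the successor is ⊤ and is a goal
  LOSE if the successor is ⊥, is not a goal, has one action,
       this action has count 1, and playing it leads to ⊥
  FAIL otherwise

MAIN:
  κ ← ε/7;  n ← ⌈2 ln(4/δ) / (p κ²)⌉
  run n probes; if one fails, return [0,1]
  for c in {a,b}: X_c ← (2/n) · #(probes that played c and won)
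  return [X_a − 2κ, X_a + X_b − p + 4κ]
```

**Lemma 1 (Algorithm 1 is sound and fast).** *Algorithm 1 is $\delta$-sound. It $\varepsilon$-solves every complete cell MDP in $O\big(p^{-d}(2^r+h+d)\cdot\frac{\log(1/\delta)}{p\varepsilon^2}\big)$ steps.*

All proofs are in Appendix A.

### 3.2 A single hard MDP

**Example 1.** Let $r=d=0$ and $x_j=1/2$ for all $j$. The value is $1/2$. Now replace each $x_j$ by an independent uniform bit. The value becomes about $(1+p)/2$. A black-box algorithm cannot notice the change before it enters some cell twice. ◁

**Theorem 1.** *Fix $p\le1/2$ and $\varepsilon=p/4$, and let $h$ be large enough. The MDP of Example 1 has $m=\Theta(2^h)$ pairs. Algorithm 1 with $\delta=1/10$ $\varepsilon$-solves it in $O(h)$ steps. No $1/10$-sound black-box algorithm $\varepsilon$-solves it in $2^{h/2}/2$ steps.*

### 3.3 Hiding a missing transition from repeated visits

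A linear bound has to withstand about $h$ visits to each cell. We would like two distributions for $x_j$ that agree in their first $h$ moments, one supported on $[p,q]$ and the other with a large atom at $0$. No such pair exists. The polynomial $(1-x)^h$ equals 1 at zero and is at most $q^h$ on $[p,q]$, so the atom has mass at most $q^h$.

The obstacle disappears if the forbidden interval next to zero has length of order $1/h^2$.

**Lemma 2 (Matching priors).** *For every integer $h\ge2$ there are finitely supported distributions $\mu_0$ on $[\frac1{4h^2},1]$ and $\mu_1$ on $\{0\}\cup[\frac1{4h^2},1]$ such that*

1. *their moments of order $1,\dots,h$ agree;*
2. *their common mean is at most $\frac3{4h^2}$;*
3. *$\mu_1(\{0\})\ge 4/9$.*

The filter creates such a short interval without using small transition probabilities. Consider two extreme cells:

- in the first, every filter state is passed with probability $p$, and $x=0$;
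- in the second, every filter state is passed with probability $q$, and $x=q$.

We build a cell whose runs are distributed as the mixture of these two, with weight $w$ on the second. For $w\in[0,1]$ put

$$\pi_i(w)=(1-w)p^i+wq^i,\qquad y_i(w)=\frac{\pi_i(w)}{\pi_{i-1}(w)},\qquad x(w)=\frac{wq^{d+1}}{\pi_d(w)}. \tag{1}$$

The probability of every path through this cell is affine in $w$. For $p<1/2$, the filter magnifies the share of the second component by $(q/p)^d$. With $d=\Theta(\log h)$, the weight $w=\frac1{4h^2}$ already gives $x(w)\ge p$, while $x(0)=0$.

**Theorem 2.** *Fix $p<1/2$ and $\varepsilon_p=p(1-2p)/12$. There is a constant $c$ such that, for all large enough $h$ and all $r\ge0$, there is a finite family of complete cell MDPs with one common graph and $m=\Theta(2^h\log h+r)$ pairs for which:*

1. *Algorithm 1 with $\delta=1/10$ $\varepsilon_p$-solves every member in $T=O(2^rh^c)$ steps.*
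2. *No $1/10$-sound black-box algorithm $\varepsilon_p$-solves every member in $2^{r+h}h/11$ steps.*

For $p=1/4$ we can take $c=4$, and $\varepsilon_p>0.01$. With $r=0$, the theorem then separates $O(\log^4m)$ steps from more than $m$ steps. For every $r\le2^h$, the lower bound is at least $Tm/\mathrm{polylog}(m)$. Thus the loss is a *factor* of about $m$, and cannot be paid once as an additive cost.

The proof needs soundness only on cell MDPs with the same $r,h,d$. So the bound persists if the algorithm is also given the state space, a trusted supergraph that is exact on the family, and a bound $O(2^rh^c)$ on the expected time to absorption.

### 3.4 Removing the non-determinism

The choice at $c_j$ makes the value sensitive to whether $x_j=0$. An unbounded horizon does the same. Let the run retry the transition to $\top$ forever, with a very long wait between attempts. Then $c_j$ has value 1 if $x_j>0$ and value 0 otherwise, yet a simulation sees at most one attempt.

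**Theorem 3.** *Fix $p<1/2$. For all large enough $h$ there is a finite family of Markov chains of value 1, with one common graph and $m=\Theta(2^hh)$ states, for which:*

1. *Some $1/10$-sound grey-box algorithm $\varepsilon_p$-solves every member in $h^{O(1)}$ steps.*
2. *No $1/10$-sound black-box algorithm $\varepsilon_p$-solves every member in $2^hh/11$ steps.*

## 4 Simulating the grey box

Let $\mathcal A$ be a $1/10$-sound grey-box algorithm, and fix $T\ge1$ and $\varepsilon$. A *session* resets the simulator and runs $\mathcal A$ afresh for at most $T$ steps. It returns the output of $\mathcal A$ if this is an interval of width at most $\varepsilon$, and nothing otherwise.

Given $t$ sessions, VOTE outputs the smallest closed interval containing every point that lies in more than $t/2$ of the returned intervals. If there is no such point, it outputs $[0,0]$.

### 4.1 Learning the counts on demand

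Algorithm 2 runs sessions with the counts it has learnt so far. When a session needs an unknown count, the algorithm abandons it and spends the visit on a sample of that pair. Abandoning could bias the remaining sessions towards wrong answers, so the vote counts abandoned sessions as well.

**Algorithm 2** (Black-box simulation of $\mathcal A$)

```
number the pairs 1, 2, ... in order of first appearance
pair i is SETTLED once it has n_i = ⌈(1/p) ln(4i²/(pδ))⌉ recorded samples;
  its count is taken to be the number of distinct states among them
t₀ ← ⌈200 ln(2/δ)⌉
for t = 1, 2, ...:
  run a session, supplying the settled counts
    if the current state has an unsettled pair:
      play it once, record the successor, abandon the session
  if t ≥ t₀ and at least 4t/5 sessions have returned an interval:
    return VOTE
```

**Theorem 4.** *Algorithm 2 is $\delta$-sound. If $\mathcal A$ $\varepsilon$-solves a game with $m$ pairs in $T$ steps, then Algorithm 2 $\varepsilon$-solves it in $O\big(T\,\frac mp\log\frac m{p\delta}\big)$ steps, without knowing $m$.*

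### 4.2 Testing a conjectured game

If the probabilities are conjectured too, we need not learn each count. It suffices to test that the transitions available to a session have the conjectured distribution.

**Theorem 5.** *Let $G$ be a game with $m$ pairs and at most $A$ actions per state, which $\mathcal A$ $\varepsilon$-solves in $T$ steps. Then some $\delta$-sound black-box algorithm, depending on $G$, $\varepsilon$-solves $G$ in $O\big(A^2T^3p^{-5/2}\sqrt m\,\log\frac1\delta\big)$ steps.*

Hence Theorem 1 is optimal up to polylogarithmic factors. Moreover, Theorem 2 needs the condition $p<1/2$. For $p=1/2$ the graph determines the probabilities, so a family with one graph is a single game and Theorem 5 applies.

### 4.3 Stronger access and stronger knowledge

**Remark 1.** Suppose the simulator could be put back into any visited state. With at most $A$ actions per state, a session displays at most $A(T+1)$ counts, and each could be settled on the spot. This adds $\delta$ to the error and costs a factor $O\big(\frac Ap\log\frac{AT}{p\delta}\big)$. Our lower bounds therefore depend on restarting in $s_0$.

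**Remark 2.** By Theorem 4, counts save at most a factor polynomial in $m$ and $1/p$. A trusted graph can save exponentially more.

For $p\le1/2$, take a chain with states $0,\dots,n$ and an unreachable goal. Each $i<n$ moves to $i+1$ with probability $p$ and otherwise to $0$, and $n$ moves to $0$. The graph shows that $V=0$ without any sampling. Redirecting the transition of $n$ to the goal preserves all counts and gives $V=1$. State $n$ is visited within $N$ steps with probability at most $Np^n$. By Lemma 3 in the appendix, a sound grey-box algorithm thus needs more than $p^{-n}/4$ steps.

## 5 Conclusion

For fixed $p_{\min}<1/2$ and simulations that restart in the initial state, successor counts are worth a factor of $m$ in the worst case, up to polylogarithmic factors. They can decide whether sound SMC avoids the state-space explosion.

Algorithm 1 is specialised, so our results do not explain the particular gap measured in [AKW19]. They show that no improvement of black-box algorithms removes the gap in general. Two questions remain: the exact dependence on $T$ in Theorem 5, and whether a general-purpose tool can use counts to reason about states that it visits only once.

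## Appendix A: Proofs

### A.1 Proof of Lemma 1

**Soundness.** Consider any game. The *entry* is the first state of the play that is a goal or has several actions. No choice is made before it, so $V$ is the expected value of the entry, counted as 0 if there is none. We regard a probe that never ends as failing; it causes no output.

Call an entry *regular* if it passes the first test of PROBE and every successor of $\mathsf a$ and $\mathsf b$ leads to WIN or LOSE. Both counts are 2, so both supports are then $\{\top,\bot\}$, where $\top$ is a goal and $\bot$ is an absorbing non-goal state. The probabilities $x_{\mathsf a},x_{\mathsf b}$ of moving to $\top$ are thus at least $p$. Hence the value of a regular entry satisfies

$$x_{\mathsf a}\le\max(x_{\mathsf a},x_{\mathsf b})\le x_{\mathsf a}+x_{\mathsf b}-p .$$

Let $\beta$ be the probability that there is no regular entry. A probe fails with probability at least $p\beta/2$. If $\beta>\kappa$, the probability that no probe fails is at most $e^{-np\kappa/2}\le\delta$.

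Now let $\beta\le\kappa$. For $\mathsf c\in\{\mathsf a,\mathsf b\}$ put $\alpha_{\mathsf c}=\mathbb E X_{\mathsf c}$. Then

$$\mathbb E[x_{\mathsf c}\mathbf 1_{\rm regular}]\le\alpha_{\mathsf c}\le\mathbb E[x_{\mathsf c}\mathbf 1_{\rm regular}]+\beta .$$

Consequently

$$\alpha_{\mathsf a}-\kappa\le V\le\alpha_{\mathsf a}+\alpha_{\mathsf b}-p(1-\beta)+\beta\le\alpha_{\mathsf a}+\alpha_{\mathsf b}-p+2\kappa .$$

By Hoeffding's inequality, $|X_{\mathsf c}-\alpha_{\mathsf c}|>\kappa$ has probability at most $2e^{-n\kappa^2/2}\le\delta/2$ for each $\mathsf c$. If neither deviation occurs, the output contains $V$.

**Cost.** On a complete cell MDP, almost surely no probe fails, and $\alpha_{\mathsf b}=p$. The width $X_{\mathsf b}-p+6\kappa$ is therefore at most $7\kappa=\varepsilon$ with probability at least $1-\delta/2\ge19/20$.

Starting in $s_0$, the expected number of steps until the play returns to $s_0$ or reaches some $c_j$ is at most $2+2^{-r}(h+d)$. The second outcome has probability at least $2^{-r}p^d$. By Wald's identity, a probe has expected length at most $\ell=p^{-d}(2^{r+1}+h+d)+3$. By Markov's inequality, all probes end within $20n\ell$ steps with probability at least $19/20$. ∎

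### A.2 Two priors, and proof of Theorem 1

A *transcript* is a finite sequence of steps together with the states they lead to. Its *weight* in a game is the product of the transition probabilities along it.

**Lemma 3.** *Let $P_0,P_1$ be distributions on finitely many games that have the same states and initial state and display the same data in each state. Let $\mathcal T$ be a set of transcripts, each with the same expected weight under $P_0$ and $P_1$. Let $I_0,I_1$ be sets at distance more than $\varepsilon$ with $P_i(V\in I_i)\ge9/10$.*

*Suppose a $1/10$-sound algorithm $\varepsilon$-solves every game in the support of $P_0$ in $N$ steps. Then under $P_0$, with probability more than $1/4$, it stops within $N$ steps with a transcript outside $\mathcal T$.*

*Proof.* Let $E$ be the event that the algorithm stops within $N$ steps, its transcript is in $\mathcal T$, and its output has width at most $\varepsilon$ and meets $I_0$. Once the random choices of the algorithm are fixed, the probability of $E$ is the sum of the weights of a fixed subset of $\mathcal T$. So $E$ has the same probability under both priors.

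If the conclusion fails, then under $P_0$ this probability is at least $0.9-0.1-0.1-0.25=0.45$. The subtracted terms account for a wrong output, for $V\notin I_0$, and for a transcript outside $\mathcal T$.

On $E$, the output misses $I_1$, so either it is wrong or $V\notin I_1$. Under $P_1$ this has probability at most $0.2$, a contradiction. ∎

In a cell MDP, a *trial* begins whenever the action of $s_0$ is played, and lasts until the simulator is next in $s_0$. There are at most $N$ trials in $N$ steps. Given the past, a trial enters cell $j$ with probability at most $2^{-(r+h)}$, since its first $r+h$ coins must take prescribed values. A union bound over cells and sets of $k+1$ trials gives, for every algorithm,

$$\Pr[\text{some cell is entered more than }k\text{ times in }N\text{ steps}]\le 2^h\binom N{k+1}2^{-(r+h)(k+1)}. \tag{2}$$

*Proof of Theorem 1.* The grey-box bound is Lemma 1.

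Let $P_0$ be concentrated on the given MDP. Under $P_1$, let the $x_j$ be independent uniform bits. Then $V$ is the average of $\max(x_j,p)$ over the cells, which tends to $(1+p)/2$ in probability. Take $I_0=\{1/2\}$ and $I_1=[1/2+p/3,1]$.

Let $\mathcal T$ consist of the transcripts that enter each cell at most once. Their weights are affine in each $x_j$, and $\mathbb E x_j=1/2$ under both priors. By independence, the expected weights agree.

For $k=1$ and $N\le2^{h/2}/2$, the bound (2) is at most $1/8$. Lemma 3 completes the proof. ∎

### A.3 Proof of Lemma 2

Consider the unnormalised Fejér kernel

$$F(\theta)=\frac{\sin^2(h\theta/2)}{\sin^2(\theta/2)}=\sum_{|k|<h}(h-|k|)e^{ik\theta}.$$

Write $\langle g\rangle$ for the mean of $g$ over $[0,2\pi]$. We have

$$F(0)=h^2,\qquad\langle F\rangle=h,\qquad\langle F^2\rangle=\sum_{|k|<h}(h-|k|)^2=\frac{h(2h^2+1)}3 .$$

Define two grids of $3h$ equally spaced points:

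$$\Theta_0=\Big\{\tfrac{(2k+1)\pi}{3h}:0\le k<3h\Big\},\qquad\Theta_1=\Big\{\tfrac{2k\pi}{3h}:0\le k<3h\Big\}.$$

The average over either grid of a trigonometric polynomial $g$ of degree less than $3h$ equals $\langle g\rangle$. Since $F^2$ has degree $2h-2$, the numbers $F(\theta)^2/(3h\langle F^2\rangle)$ form a probability distribution on each grid. Let $\mu_i$ be the law of $w=\sin^2(\theta/2)$ when $\theta\in\Theta_i$ has this distribution.

**Support.** The grid $\Theta_0$ does not contain 0. Every non-zero point of either grid is at distance at least $\pi/(3h)$ from $2\pi\mathbb Z$. Hence $w\ge\sin^2\frac\pi{6h}\ge\frac1{4h^2}$ at these points, by concavity of the sine on $[0,\pi/6]$.

**Moments.** For $k\le h$, the function $\sin^{2k}(\theta/2)F(\theta)^2$ is a trigonometric polynomial of degree at most $3h-2$. Its averages over the two grids agree, which gives item 1.

**Mean.** We have $\sin^2(\theta/2)F^2=F\cdot(1-\cos h\theta)/2$. Since $F$ has degree $h-1$, the mean of this function is $h/2$. Thus $\mathbb E w=\frac{h/2}{\langle F^2\rangle}=\frac3{4h^2+2}$.

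**Atom.** Finally, $\mu_1(\{0\})=\frac{h^4}{3h\langle F^2\rangle}=\frac{h^2}{2h^2+1}\ge\frac49$. ∎

### A.4 Proof of Theorem 2

**The family.** Let $d$ be the least integer such that $\rho:=(q/p)^d\ge 4h^2p/(q-p)$. For large $h$ we have $d\ge1$, $d=\Theta(\log h)$ and

$$\rho<\frac{4h^2q}{q-p}. \tag{3}$$

For $\mathbf w=(w_1,\dots,w_K)$, let $M(\mathbf w)$ be the cell MDP with $y_{j,i}=y_i(w_j)$ and $x_j=x(w_j)$, as in (1). Each $y_i(w)$ is a weighted average of $p$ and $q$. Moreover,

$$\pi_d(w)=p^d(1-w+\rho w),\qquad x(w)=\frac{q\rho w}{1-w+\rho w}\le q .$$

If $w\ge\frac1{4h^2}$, then $\rho w\ge p/(q-p)$, and so $x(w)\ge q\rho w/(1+\rho w)\ge p$. If $w=0$, action $\mathsf a$ leads to $\bot$ surely.

Let $P_i$ be the law of $M(\mathbf w)$ when the $w_j$ are drawn independently from $\mu_i$. All these MDPs respect the bound $p$, and those in the support of $P_0$ are complete. This support is our family.

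Since $p^{-d}=\rho^{\ln(1/p)/\ln(q/p)}$, Lemma 1 and (3) give item 1 with $c=1+2\ln(1/p)/\ln(q/p)$. For $p=1/4$ this is less than 4.

**The values differ.** The play reaches $c_j$ with probability proportional to $\pi_d(w_j)$, and $c_j$ has value $\max(x_j,p)$. Let $\bar w$ be the average of the $w_j$, and let $z$ be the fraction of cells with $w_j=0$. Then

$$V=\frac{q\rho\bar w+pz}{1+(\rho-1)\bar w}.$$

Let $\omega$ be the common mean of the priors, $\eta=\mu_1(\{0\})$ and $B=1+(\rho-1)\omega$. By Lemma 2 and (3),

$$1\le B\le1+\frac{3q}{q-p}\le\frac4{q-p}. \tag{4}$$

Put $v_0=q\rho\omega/B$ and $v_1=v_0+p\eta/B$. Then $v_1-v_0\ge p(q-p)/9$.

We have $\rho=O(h^2)$ and $K=2^h$. By Chebyshev's inequality, $\rho(\bar w-\omega)\to0$ in probability under both priors. Also, $z=0$ under $P_0$, and $z-\eta\to0$ in probability under $P_1$. The denominator of $V$ is at least 1 and $\rho\omega$ is bounded. Hence $V-v_i\to0$ in probability under $P_i$, uniformly in $r$.

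Let $I_i$ be the interval of radius $p(q-p)/100$ around $v_i$. For large $h$ we have $P_i(V\in I_i)\ge9/10$. The distance between the two intervals is at least $p(q-p)(\frac19-\frac1{50})>\varepsilon_p$.

**The transcripts agree.** Split a transcript into trials. A trial that enters no cell has weight independent of $\mathbf w$. A trial that enters cell $j$ has, up to a factor independent of $\mathbf w$, one of the following weights.

| The trial | Weight |
|---|---|
| is cut off after passing $i$ filter states | $\pi_i(w_j)$ |
| is sent to $s_0$ by filter state $i$ | $\pi_{i-1}(w_j)-\pi_i(w_j)$ |
| plays $\mathsf a$ | $w_jq^{d+1}$ or $\pi_d(w_j)-w_jq^{d+1}$ |
| plays $\mathsf b$ | $p\,\pi_d(w_j)$ or $q\,\pi_d(w_j)$ |

All of these are affine in $w_j$. Let $\mathcal T$ consist of the transcripts that enter each cell at most $h$ times. The weight of such a transcript has the form $\prod_jf_j(w_j)$, with polynomials $f_j$ of degree at most $h$. By independence and Lemma 2, its expectation is the same under $P_0$ and $P_1$.

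For $k=h$ and $N\le2^{r+h}h/11$, the bound (2) is at most

$$2^h\Big(\frac{eh}{11(h+1)}\Big)^{h+1}\le2^h4^{-h}\le\frac14 .$$

Lemma 3 now gives item 2. ∎

### A.5 Proof of Theorem 3

Start from $M(\mathbf w)$ with $r=0$. Let $k=\lceil\log_2(2h+1)\rceil$ and $n=2^k$. Turn $c_j$ into the root of a complete binary tree of fair coins with leaves $t_{j,1},\dots,t_{j,n}$.

- For $i<n$, state $t_{j,i}$ moves to $t_{j,i+1}$ or $t_{j,1}$, each with probability $1/2$.
- State $t_{j,n}$ moves to $\top$ with probability $x(w_j)$ and otherwise to $t_{j,1}$.

Keep the priors of Section A.4, and let the family be the support of $P_0$. The value of $c_j$ is 1 if $w_j>0$ and 0 otherwise. Therefore

$$V=1-\frac z{1+(\rho-1)\bar w}.$$

**Black box.** Under $P_0$ we have $V=1$. Under $P_1$, $V-(1-\eta/B)\to0$ in probability, and $\eta/B\ge(q-p)/9$ by (4). Take $I_0=\{1\}$ and $I_1=[0,1-(q-p)/10]$. Their distance exceeds $\varepsilon_p$.

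Let $\mathcal T$ consist of the transcripts that enter each cell at most $h$ times and in which no trial plays the action of $t_{j,n}$ twice. Each trial again has a weight affine in $w_j$, so the expected weights agree.

Playing that action twice in one trial requires $n-1\ge2h$ consecutive ascents from $t_{j,1}$. For $N\le2^hh/11$, the probability of leaving $\mathcal T$ within $N$ steps is thus at most $2^{-h}+N4^{-h}\le1/4$. Lemma 3 gives item 2.

**Grey box.** A probe resets and plays until it reaches a state named $c_j$ for some $j$. It fails if it meets a goal or a state with several actions earlier, or if it never ends. It then makes $k+1$ further steps. It also fails if, from $c_j$ on, any displayed datum or observed transition disagrees with the common graph.

The algorithm runs $\lceil\ln(10)/(\varepsilon_pp^{k+1})\rceil$ probes. It outputs $[1-\varepsilon_p,1]$ if none fails, and $[0,1]$ if it observes a failure.

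In an arbitrary game, call $c_j$ *regular* if all states of its tree, leaves included, have the displayed data and successors of the common graph, and $\top$ is a goal. A regular $c_j$ has value 1.

Suppose a probe reaches an irregular $c_j$. If some state of the tree deviates, consider one of least depth. The probe reaches it with probability at least $p^k$, unless it fails earlier. Either the displayed data of this state are wrong, or its count is right and it has an unexpected successor. If no state of the tree deviates, then $\top$ is not a goal, which the probe can see through $t_{j,n}$. In each case it fails with probability at least $p^{k+1}$.

If $V<1-\varepsilon_p$, then with probability more than $\varepsilon_p$ the first part of a probe does not end in a regular $c_j$. Each probe then fails with probability at least $\varepsilon_pp^{k+1}$, so the algorithm is $1/10$-sound.

On the family, almost surely no probe fails. The number of probes and their expected length are $h^{O(1)}$, and Markov's inequality gives item 1. ∎

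### A.6 Proof of Theorem 4

We use two properties of VOTE.

- Two points that each lie in more than $t/2$ returned intervals lie in a common one. So the output has width at most $\varepsilon$.
- If at least $4t/5$ sessions return an interval and fewer than $3t/10$ return a wrong one, then more than $t/2$ intervals contain $V$. So the output contains $V$.

Consider an idealised algorithm that supplies the *true* count of each settled pair and continues its sessions forever. The identity of pair $i$ is determined before its recorded samples are drawn, and it has at most $1/p$ successors. The probability that some settled pair has a successor missing from its record is therefore at most

$$\sum_{i\ge1}\frac1p(1-p)^{n_i}\le\sum_{i\ge1}\frac\delta{4i^2}<\frac\delta2 .$$

Outside this event, Algorithm 2 agrees with the idealised algorithm until it stops.

Given the past, an idealised session is a fresh grey-box session, possibly abandoned. It thus returns a wrong interval with conditional probability at most $1/10$. By the Azuma–Hoeffding inequality, the probability that for some $t\ge t_0$ at least $3t/10$ of the first $t$ sessions return a wrong interval is at most

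$$\sum_{t\ge t_0}e^{-0.08t}\le14(\delta/2)^{16}\le\delta/2 .$$

This proves soundness.

Now suppose that $\mathcal A$ $\varepsilon$-solves the game in $T$ steps, and let $t=\max(t_0,20\,m\,n_m)$. Every abandoned session records a sample of an unsettled pair. Hence at most $m\,n_m\le t/20$ sessions are abandoned.

Given the past, a session finishes without an interval with probability at most $1/10$. More than $3t/20$ of the first $t$ sessions do so with probability at most $e^{-t/200}\le\delta/2$.

Thus, with probability at least $1-\delta$, Algorithm 2 stops after at most $t$ sessions. Each costs at most $T+2$ steps. ∎

### A.7 Proof of Theorem 5

We use the following consequence of [VV17]. For every distribution $Q$ on $n$ points and every $\gamma>0$, there is a test that draws $O(\sqrt n/\gamma^2)$ independent samples from an unknown distribution $Q'$ on these points. It accepts with probability at least $2/3$ if $Q'=Q$, and rejects with probability at least $2/3$ if $\|Q-Q'\|_1\ge\gamma$. A majority of $O(\log\frac1\delta)$ repetitions reduces both errors to $\delta/2$.

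Let $G'$ be the actual input. We identify a state with the data that the black box displays for it. Sessions are now supplied with the counts of $G$, and with count 1 for pairs that do not belong to $G$.

A *probe* draws $\tau$ uniformly from $\{0,\dots,T\}$ and runs a session until $\mathcal A$ has made $\tau$ steps or stops. It then plays a uniformly random action and reports the resulting pair and successor $(e,s)$.

Let $Q$ and $Q'$ be the laws of the report on $G$ and $G'$, and let $\nu$ and $\nu'$ be their marginals on $e$. The support of $Q$ has at most $m/p$ points. Merging all other reports into one point does not change $\|Q-Q'\|_1$.

The algorithm tests $Q'$ against $Q$ with $\gamma=p/(10A(T+1))$. If the test accepts, it runs $t_0=\lceil200\ln(2/\delta)\rceil$ sessions and returns VOTE, provided at least $4t_0/5$ of them return an interval. In all other cases it returns $[0,1]$. The number of steps is as claimed.

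**Soundness.** If $\|Q-Q'\|_1\ge\gamma$, the test accepts with probability at most $\delta/2$. So assume $\|Q-Q'\|_1<\gamma$.

Call a pair of $G'$ *bad* if it does not belong to $G$ or has a different count there. We claim that every bad pair $e$ satisfies

$$2p\,\nu'(e)\le\sum_s|Q'(e,s)-Q(e,s)|+|\nu'(e)-\nu(e)| .$$

If $e$ does not belong to $G$, the right side equals $2\nu'(e)$. Otherwise its two supports differ, so $\|\mathbb T'(e)-\mathbb T(e)\|_1\ge2p$. The claim then follows by the triangle inequality from $Q(e,\cdot)=\nu(e)\mathbb T(e)$ and $Q'(e,\cdot)=\nu'(e)\mathbb T'(e)$.

Summing over the bad pairs gives $\nu'(\text{bad})\le\|Q-Q'\|_1/p<\gamma/p$.

Suppose a session visits a state with a bad pair. A probe coupled to it selects that moment with probability at least $1/(T+1)$. It then selects a bad pair with probability at least $1/A$, because either the state belongs to $G$ or all its pairs are bad. So a session visits such a state with probability at most $A(T+1)\gamma/p=1/10$.

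Until that happens, the session agrees with a true grey-box session on $G'$. It therefore returns a wrong interval with probability at most $1/5$. By Hoeffding's inequality, at least $3t_0/10$ sessions do so with probability at most $e^{-t_0/50}\le\delta/2$. Otherwise the output contains $V$.

**Success on $G$.** If $G'=G$, the test accepts with probability at least $1-\delta/2$. Each session returns an interval with probability at least $9/10$, so at least $4t_0/5$ do so with probability at least $1-\delta/2$. The output then has width at most $\varepsilon$. ∎
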